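# Undecidability of Approximate Differential Privacy for Nonlinear or Interactive Loop-Free Programs with Real Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy is undecidable for programs whose loops can simulate counter machines, and decidability has been recovered by restricting loops and assuming finitely many outputs. This paper shows that removing loops altogether does not suffice when the outputs are real numbers.

We consider loop-free programs with one private input bit and no unbounded integers. They draw Laplace samples, compare them, and output some of them. We prove that $(\epsilon,\delta)$-differential privacy is undecidable if these programs have any one of three further features: an exponential mechanism with scores linear in the samples, polynomial tests, or one bit of interaction with the analyst. With polynomial tests, the same holds for Gaussian noise. The result holds for every fixed rational $\delta\in(0,1)$, whether $\epsilon$ is a fixed positive rational or is universally quantified. Rényi differential privacy of any fixed rational order greater than one is undecidable for the same classes. For the interactive class, pure differential privacy is decidable. The proof encodes Diophantine equations in the elliptic integrals that occur as output densities.

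## 1 Introduction

Differential privacy [12] bounds the influence of one individual on the output distribution of a randomized computation. Privacy arguments are easy to get wrong, so one would like an algorithm that checks whether a program meets its stated bound.

Barthe, Chadha, Jagannath, Sistla and Viswanathan [2] studied when such an algorithm exists. They proved the general problem undecidable by running a counter machine inside a while loop. They then proved $(\epsilon,\delta)$-differential privacy decidable for the language DiPWhile, which has finite input and output sets and assigns no real or integer variable inside a loop. They left open the extension to infinite inputs and outputs, to algorithms such as multiplicative weights, and to Gaussian noise. Bhusal et al. [4] later showed that privacy of loop-free Gaussian programs with linear tests and finite inputs and outputs is decidable outside a finite set of values of $\delta$. They too ask about real domains and nonlinear operations.

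There is reason to expect a positive answer for loop-free programs. Such a program runs for a bounded number of steps. If its noise is continuous, it has no evident way to represent an unbounded integer. Reachability under polynomial tests is decidable by Tarski's theorem, and equality between integrals of algebraic functions is conjectured to be decidable [16].

We show that the answer is negative. Our base language only draws Laplace samples, compares them, and outputs some of them. Each of the following additions makes $(\epsilon,\delta)$-differential privacy undecidable:

1. the exponential mechanism with scores linear in earlier samples, which is how one samples from multiplicative weights computed from noisy values;
2. polynomial tests on the samples, with either Laplace or Gaussian noise;
3. reading one bit from the analyst after part of the output has been released.

The third class has no real arithmetic at all.

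The proof rests on the fact that approximate privacy involves two integrations separated by a nonlinear operation. The first integration removes the hidden samples and produces the output densities, which can be elliptic integrals. The second ranges over the released samples. It is strong enough to evaluate Cauchy's formula for the inverse of a map built from those densities. Inverting elliptic integrals gives Jacobi's series, whose coefficients record which integers are squares and which divide one another. These two predicates suffice for Hilbert's tenth problem.

Our lower bounds concern exact thresholds, as in [2], and do not exclude procedures that tolerate a small error in $\delta$. They also leave open the case of non-interactive programs that only make linear tests.

**Contributions.**

- We prove that $(\epsilon,\delta)$-differential privacy is $\Pi^0_1$-complete for each class above and each fixed rational $\delta\in(0,1)$, either at a fixed rational $\epsilon>0$ or for all $\epsilon>0$ (Theorem 3). To our knowledge, this is the first undecidability result for the privacy of programs that uses neither unbounded executions nor unbounded integers.
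- We prove that Rényi differential privacy of any fixed rational order $\alpha>1$ is undecidable for the same classes (Theorem 4).
- We prove that pure differential privacy is decidable for the third class (Theorem 5). Pure and approximate privacy therefore differ in decidability on one class of loop-free programs.

Three proofs appear in the appendices.

## 2 Primer on differential privacy

Write $x_+=\max(x,0)$. For distributions $P,Q$ with densities $p,q$ with respect to a common measure, put

$$H_\epsilon(P,Q)=\int(p-e^\epsilon q)_+=\sup_O\big(P(O)-e^\epsilon Q(O)\big),\qquad I_\alpha(P,Q)=\int p^\alpha q^{1-\alpha}.$$

The total variation distance is $\mathrm{TV}=H_0$.

Our mechanisms have one private input $x\in\{0,1\}$, and its two values are adjacent. A mechanism may interact with an analyst $\mathcal A$. We write $\mathcal M^{\mathcal A}_x$ for the distribution of the resulting transcript.

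**Definition 1.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if $H_\epsilon(\mathcal M^{\mathcal A}_x,\mathcal M^{\mathcal A}_{1-x})\le\delta$ for all $\mathcal A$ and $x$. The case $\delta=0$ is *pure* differential privacy. The mechanism is *$(\alpha,\rho)$-Rényi differentially private* [20] if $I_\alpha(\mathcal M^{\mathcal A}_x,\mathcal M^{\mathcal A}_{1-x})\le e^{(\alpha-1)\rho}$ for all $\mathcal A$ and $x$.

For a non-interactive mechanism the analyst plays no role.

**Laplace mechanism.** The distribution $\mathsf{Lap}(\epsilon,0)$ has density $\frac\epsilon2e^{-\epsilon|r|}$.

**Exponential mechanism.** Given real scores $R_1,\dots,R_k$, the distribution $\mathsf{Exp}(\epsilon;R_1,\dots,R_k)$ selects $j$ with probability proportional to $e^{\epsilon R_j}$ [19].

## 3 Motivating Example

Consider a program that draws $y$ uniformly from $[0,1]$ and releases it. It also draws four hidden centered Gaussian samples of equal variance, and forms

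$$c_1=\frac{r_1^2}{r_1^2+r_2^2},\qquad c_2=\frac{r_3^2}{r_3^2+r_4^2}.$$

It then releases one bit. On input $0$ the bit is set with probability $y$. On input $1$ it is set with probability $1/(2-yc_1c_2)$.

The $n$th moment of each $c_i$ is $\binom{2n}n4^{-n}$. So on input $1$, the probability that the bit is set, given $y$, is

$$\frac12\sum_{n\ge0}\binom{2n}n^2\Big(\frac y{32}\Big)^n=\frac1\pi K\big(\sqrt{y/2}\big),$$

where $K$ is the complete elliptic integral of the first kind. The total variation distance between the two output distributions is

$$\int_0^1\Big|\frac1\pi K\big(\sqrt{y/2}\big)-y\Big|\,dy .$$

If $y$ were hidden, the absolute value would stand outside the integral, and the two integrations would merge. Releasing $y$ keeps them apart.

The elliptic integral carries arithmetic information, since Jacobi proved that $\sqrt{2K/\pi}=\sum_{n\in\mathbb Z}\mathfrak q^{n^2}$. Here $\mathfrak q$ is a transcendental function of $y$, so the squares become visible only after a change of variable. We shall use the outer integration to make that change of variable and to extract coefficients.

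## 4 Preliminaries

### 4.1 The computational problem

As in [2], a program $\mathcal M$ has a parameter $\epsilon>0$ that sets the scale of its noise. Let $\delta_{\mathcal M}(\epsilon)$ be the least $\delta$ for which $\mathcal M$, run with parameter $\epsilon$, is $(\epsilon,\delta)$-differentially private. Fix rationals $\delta\in(0,1)$, $\epsilon_0>0$ and $\alpha>1$.

- **Fixed Parameter Differential Privacy.** Given $\mathcal M$, decide whether $\delta_{\mathcal M}(\epsilon_0)\le\delta$.
- **Differential Privacy.** Given $\mathcal M$, decide whether $\delta_{\mathcal M}(\epsilon)\le\delta$ for all $\epsilon>0$.
- **Rényi Differential Privacy.** Given $\mathcal M$ and a rational $\Lambda>1$, decide whether $\mathcal M$, run with parameter $\epsilon_0$, is $(\alpha,\frac{\ln\Lambda}{\alpha-1})$-Rényi differentially private.

We reduce from Hilbert's tenth problem. The set of polynomial equations with integer coefficients that have no solution in $\mathbb N=\{0,1,\dots\}$ is $\Pi^0_1$-complete [17].

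### 4.2 Period functions

A rational function over $\mathbb Q(i)$ is *regular* on a set if its denominator has no zero there. A *period function* on $[0,1]^d$ is a function

$$f(y)=\int_{[0,1]^m}R(y,z)\,dz,\qquad R\text{ regular on }[0,1]^{d+m}.$$

We say that $R$ *represents* $f$. Algorithms receive and return period functions through their representations.

The period functions on $[0,1]^d$ form a ring $\mathcal P_d$; for a product, use disjoint copies of $z$. This ring is closed under conjugation and contains $\pi=\int_0^14\,dz/(1+z^2)$. By taking real parts, we represent real-valued period functions with rational coefficients and a positive denominator.

For $a\in\{0,\dots,L\}^n$, let $B_a(t)=\prod_i\binom L{a_i}t_i^{a_i}(1-t_i)^{L-a_i}$. These Bernstein polynomials are linearly independent and sum to $1$.

**Lemma 2.**

(a) Given a real $f\in\mathcal P_d$ and a rational $\eta>0$, one can compute a polynomial $f_0\in\mathbb Q[y]$ with $|f-f_0|\le\eta$, and a real representation $R'$ of $f$ with $|R'(y,z)-f(y)|\le2\eta$ for all $y,z$.

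(b) If $N\in\mathbb Q[t_1,\dots,t_n]$ is positive on $[0,1]^n$, then for all large $L$ we have $N=\sum_a\beta_aB_a$ with positive rational $\beta_a$.

*Proof.* (a) Let $R$ represent $f$. Some rational polynomial $R_0$ satisfies $|R-R_0|\le\eta$ on the cube. We find one by enumeration, testing the inequality with Tarski's procedure. Put $f_0=\int R_0\,dz$ and $R'=R-R_0+f_0$.

(b) This is classical. In one variable, the coefficient of $B_a$ in $t^j$ is $\binom aj/\binom Lj=(a/L)^j+O(1/L)$. Hence $\beta_a=N(a/L)+O(1/L)$ uniformly in $a$. ∎

By (a), we can compute an upper bound for $|f|$, and a positive lower bound for $f$ whenever $f>0$.

Averages over the unit circle are integrals of this kind, up to a factor $\pi$. Indeed, for $\omega(t)=\big(\frac{1+it}{1-it}\big)^4=e^{8i\arctan t}$,

$$\operatorname*{avg}_{|\zeta|=1}f(\zeta)=\frac4\pi\int_0^1\frac{f(\omega(t))}{1+t^2}\,dt.\tag{1}$$

### 4.3 Elliptic integrals

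Define

$$F(z)=\sum_{n\ge0}\binom{2n}n^2z^n,\qquad G(z)=2\sum_{n\ge1}\binom{2n}n^2z^n\int_0^1\frac{1-s^{2n}}{1+s}\,ds,\qquad\theta(z)=\sum_{n\in\mathbb Z}z^{n^2}.$$

For $0<k<1$ and real $\phi$, let $\xi(\phi)=\int_0^\phi(1-k^2\sin^2\psi)^{-1/2}d\psi$. Put $K=K(k)=\xi(\pi/2)$, $K'=K(\sqrt{1-k^2})$ and $\mathfrak q=e^{-\pi K'/K}$. We use the following classical identities [22, equations 19.5.1, 19.12.1, 20.9.2 and 22.11.1]:

$$K=\frac\pi2F\Big(\frac{k^2}{16}\Big),\qquad K'=F\Big(\frac{k^2}{16}\Big)\ln\frac4k-G\Big(\frac{k^2}{16}\Big),\tag{2}$$

$$\theta(\mathfrak q)^2=\frac{2K}\pi,\qquad \sin\phi=\frac{2\pi}{kK}\sum_{n\ge1\text{ odd}}\frac{\mathfrak q^{n/2}}{1-\mathfrak q^n}\sin\frac{n\pi\xi(\phi)}{2K}.\tag{3}$$

The last identity is the Fourier series of Jacobi's function $\operatorname{sn}$.

## 5 Program syntax and semantics

### 5.1 Syntax

Programs have real variables $\mathsf r$, and variables $\mathsf x,\mathsf b$ that range over a finite set of integers. The input bit is one of the latter. Let $E$ range over expressions in the finite-domain variables. The base language $\mathsf{Cmp}$ is

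$$\begin{aligned}s::={}&\mathsf x\leftarrow E\ \mid\ \mathsf x\leftarrow\mathsf{choose}(\beta_1,\dots,\beta_k)\ \mid\ \mathsf r\leftarrow\mathsf{Lap}(\epsilon,0)\\&\mid\ \mathsf b\leftarrow(\mathsf r<\mathsf r')\ \mid\ \mathsf b\leftarrow(\mathsf r<E)\ \mid\ \mathsf{output}\ E\ \mid\ \mathsf{output}\ \mathsf r\\&\mid\ \mathsf{if}\ \mathsf b\ \mathsf{then}\ s\ \mathsf{else}\ s\ \mid\ s;s\ \mid\ \mathsf{exit}.\end{aligned}$$

Here $\mathsf{choose}$ selects $j$ with the rational probability $\beta_j$. Apart from real outputs, everything in $\mathsf{Cmp}$ can be written in the loop-free part of DiPWhile. We study four classes.

| Class | Change to $\mathsf{Cmp}$ |
|---|---|
| $\mathsf{Exp}$ | Allow $\mathsf x\leftarrow\mathsf{Exp}(\epsilon;R_1,\dots,R_k)$, where the $R_j$ are integer linear forms in the real variables. |
| $\mathsf{Mul}$ | Allow $\mathsf b\leftarrow(N>0)$, where $N$ is an integer polynomial in the real variables. |
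| $\mathsf{Gauss}$ | As $\mathsf{Mul}$, but every sample is Gaussian with mean $0$ and variance $1/\epsilon$. |
| $\mathsf{Ask}$ | Allow $\mathsf b\leftarrow\mathsf{ask}$, executed at most once in any run. |

### 5.2 Semantics

Every random statement uses fresh randomness. The *transcript* of a run is its sequence of outputs. An *analyst* is a Borel function from transcripts to $\{0,1\}$. The statement $\mathsf b\leftarrow\mathsf{ask}$ applies the analyst to the transcript so far, stores the answer, and appends it to the transcript with a special marker. Randomized analysts add no power, because $H_\epsilon$ and $I_\alpha$ are jointly convex.

### 5.3 Undecidability

**Theorem 3.** Fix rationals $\delta\in(0,1)$ and $\epsilon_0>0$. For each of $\mathsf{Exp}$, $\mathsf{Mul}$, $\mathsf{Gauss}$ and $\mathsf{Ask}$, the Fixed Parameter Differential Privacy and Differential Privacy problems are $\Pi_1^0$-complete.

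**Theorem 4.** Fix rationals $\alpha>1$ and $\epsilon_0>0$. For each of these four classes, the Rényi Differential Privacy problem is undecidable.

For $\mathsf{Ask}$, the assumption $\delta>0$ is necessary.

**Theorem 5.** Given an $\mathsf{Ask}$ program and a rational $t>0$, one can decide whether the program is $(t\epsilon,0)$-differentially private, either for a given rational $\epsilon>0$ or for all $\epsilon>0$.

Sections 6 and 7 prove the lower bounds. Membership in $\Pi^0_1$ is proved in Appendix B, and Theorem 5 in Appendix C.

## 6 An undecidable class of integrals

Let $\mathcal N_d$ be the set of functions

$$y\mapsto\int_{[0,1]^n}\frac{w(y,t)}{g(y,t)}\,dt,\qquad w,g\in\mathcal P_{d+n},\quad g\text{ nowhere zero}.$$

These sets contain $1/\pi$ and the regular rational functions. They are effectively closed under products and under integration over some of the variables. We shall find in $\mathcal N_0$ a weighted count of the solutions of any given Diophantine equation.

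### 6.1 Inverting elliptic integrals

For $|a|,|b|<1$, define

$$S(a,b)=\sum_{n\ge1\text{ odd}}\frac{a^n-b^n}{1-(ab)^n},\qquad T(a,b)=\theta(ab).$$

A *period germ* is a function holomorphic near $0\in\mathbb C^n$ of the form $\pi^{-l}\int_{[0,1]^m}R(u,z)\,dz$, with $R$ regular on $\{0\}\times[0,1]^m$. By compactness, $R$ remains regular for $u$ in a small closed polydisc. Period germs are closed under sums, products and partial derivatives. They include the polynomials over $\mathbb Q(i)$ and $\log(1+u)=\int_0^1u\,dz/(1+uz)$.

Define $\gamma_{mn}$ and $J$ by

$$\gamma(u_1,u_2)=\frac1{\sqrt{1+4(u_1-u_2)^2}}=\sum_{m,n}\gamma_{mn}u_1^mu_2^n,\qquad J=\sum_{m\ne n}\frac{\gamma_{mn}}{m-n}u_1^mu_2^n.$$

In this section, $F$ and $G$ stand for $F(u_1u_2)$ and $G(u_1u_2)$. The following lemma, proved in Appendix A, restates (2) and (3) in coordinates that are regular at the origin.

**Lemma 6.** The functions $F,G,J$ are period germs. For small complex $u_1,u_2$, the numbers

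$$a=u_1e^{(G+J)/F},\qquad b=u_2e^{(G-J)/F}$$

satisfy $S(a,b)=(u_1-u_2)F$ and $T(a,b)^2=F$.

Next we undo this change of variables, using a single division.

**Lemma 7.** There is a rational $r\in(0,1)$ with the following property. Given rational functions $a,b$ that are regular on $[0,1]^d$ and satisfy $|a|,|b|\le r$ there, one can compute representations of $S(a,b)$ and $T(a,b)$ as members of $\mathcal N_d$.

*Proof.* Define a map $\Phi$ near $0\in\mathbb C^5$ by

$$\begin{aligned}\Phi_1&=u_1(1+u_3),&\Phi_3&=F\log(1+u_3)-G-J,\\ \Phi_2&=u_2(1+u_4),&\Phi_4&=F\log(1+u_4)-G+J,\\ &&\Phi_5&=\tfrac12\big((1+u_5)^2-F\big).\end{aligned}$$

Its components and its Jacobian determinant $\det\Phi'$ are period germs. Since $F-1$, $G$ and $J$ vanish to second order at the origin, $\Phi(u)=u+O(\|u\|^2)$. So $\Phi$ has a local holomorphic inverse $\Psi$.

Suppose that $u$ is small and $\Phi(u)=(a,b,0,0,0)$. The first four equations say that $a,b$ are the numbers in Lemma 6. The fifth gives $1+u_5=T(a,b)$, because both sides are close to $1$ and have square $F$. Thus, with $f_S(u)=(u_1-u_2)F$ and $f_T(u)=1+u_5$,

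$$S(a,b)=f_S\big(\Psi(a,b,0,0,0)\big),\qquad T(a,b)=f_T\big(\Psi(a,b,0,0,0)\big)\tag{4}$$

for all small $a,b$.

Let $f$ be $f_S$ or $f_T$, and use the maximum norm. Choose a rational $\rho\in(0,1)$ small enough that:

- $f\circ\Psi$ is holomorphic on $\|v\|<2\rho$;
- the integral representations of $\Phi_j$, $\det\Phi'$ and $f$ are valid and regular on $\|u\|\le\rho$;
- $\Psi(\Phi(u))=u$ and $\|\Phi(u)-u\|\le\rho/4$ on $\|u\|\le\rho$.

For $\|v^0\|\le\rho/2$, consider the form

$$\Omega=\frac{f(\Psi(v))\,dv_1\wedge\dots\wedge dv_5}{\prod_j(v_j-v^0_j)}.$$

It is holomorphic of top degree, hence closed, on $U=\{v:\|v\|<2\rho,\ v_j\ne v_j^0\text{ for all }j\}$. By Cauchy's formula, its integral over the torus $|v_1|=\dots=|v_5|=\rho$ is $(2\pi i)^5f(\Psi(v^0))$.

On this torus, the homotopy $u\mapsto u+s(\Phi(u)-u)$, $0\le s\le1$, keeps the modulus of each coordinate in $[3\rho/4,5\rho/4]$. It therefore stays in $U$. By Stokes' theorem, $\Omega$ and $\Phi^*\Omega$ have the same integral over the torus. This gives

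$$f(\Psi(v^0))=\operatorname*{avg}_{|u_1|=\dots=|u_5|=\rho}\ f(u)\,\det\Phi'(u)\prod_{j=1}^5\frac{u_j}{\Phi_j(u)-v^0_j}.\tag{5}$$

Choose a positive rational $r\le\rho/2$ such that (4) holds for $|a|,|b|\le r$. In (5), put $v^0=(a,b,0,0,0)$ and $u_j=\rho\,\omega(t_j)$, and apply (1). After powers of $\pi$ are cleared, the integrand is a quotient of period functions. Its denominator has no zero, since $|\Phi_j(u)-v_j^0|\ge\rho/4$.

The rationals $\rho$ and $r$ are absolute constants, so they can be built into the algorithm. ∎

### 6.2 Encoding Diophantine equations

**Lemma 8.** Let $x,y\in\mathbb N$, $n=2x+1$ and $N=4y+4x+1$. Then $y=x^2$ if and only if

$$n\mid N,\qquad(n+2)\mid(N+2n),\qquad N\text{ and }N+2n+1\text{ are squares}.$$

*Proof.* The equation $y=x^2$ is equivalent to $N=n^2$, which implies the four conditions.

Conversely, $n$ and $n+2$ are coprime and both divide $N+2n>0$. So $N+2n\ge n(n+2)$, that is, $N\ge n^2$. The next square after $N$ is $N+2\sqrt N+1$, and it is at most $N+2n+1$. So $N\le n^2$. ∎

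**Theorem 9.** From a Diophantine equation one can compute real functions $w,g\in\mathcal P_d$ with $w>0$ and $g\ge1$, and a positive integer $C$, such that

$$W=\int_{[0,1]^d}\frac wg\;-\;C$$

is zero if the equation has no solution in $\mathbb N$, and positive otherwise.

*Proof.* Move terms so that both sides of the equation have nonnegative coefficients. Introduce variables for subterms, and replace each $z=xy$ by $(x+y)^2=x^2+y^2+2z$. This gives an equisatisfiable system over $\mathbb N$ of linear equations and equations $y=x^2$. Replace each of the latter by the conditions of Lemma 8.

Give each of these conditions a fresh pair of variables $(j,l)$, as follows.

- For a condition $n\mid N$, add the linear equations $l=N$ and $j=N+n$, and call $(j,l)$ an *$S$-pair*. The expression $n$ always has a positive odd value.
- For a condition "$N$ is a square", add $j=l=N$, and call $(j,l)$ a *$T$-pair*.

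Write all the linear equations as $M\nu=\sigma$, where $\nu\in\mathbb N^k$ and $M$ is an $m\times k$ integer matrix.

Let $H(v_1,\dots,v_k)=\sum_\nu H_\nu v^\nu$ be the product of a factor $S$ for each $S$-pair, a factor $T$ for each $T$-pair, and a factor $1/(1-v_i)$ for each remaining coordinate. Each factor is applied to its own coordinates of $v$.

For $j>l$, the coefficient of $a^jb^l$ in $S$ is $1$ if $j-l$ is odd and divides $l$, and $0$ otherwise. The coefficient of $a^jb^l$ in $T$ is positive if $j=l$ is a square, and $0$ otherwise. So whenever $M\nu=\sigma$, we have $H_\nu\ge0$, with $H_\nu>0$ exactly when all the conditions hold. Therefore

$$W=\sum_{M\nu=\sigma}H_\nu\,r^{\nu_1+\dots+\nu_k}$$

is zero if the equation is unsolvable and positive otherwise.

Let $M_1,\dots,M_k$ be the columns of $M$. Since $r<1$, we may integrate term by term to obtain

$$W=\operatorname*{avg}_{|\zeta_1|=\dots=|\zeta_m|=1}\ \zeta^{-\sigma}H\big(r\zeta^{M_1},\dots,r\zeta^{M_k}\big).$$

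By (1) and Lemma 7, we can compute period functions $w_1,g_1$, with $g_1$ nowhere zero, such that $W=\int w_1/g_1$. As $W$ is real,

$$W=\int\frac{\operatorname{Re}(w_1\overline{g_1})}{|g_1|^2}.$$

Scale the numerator and denominator by a rational so that the denominator $g$ is at least $1$. Then add $Cg$ to the numerator, with $C$ large enough to make it positive. ∎

## 7 Checking differential privacy for loop-free programs

We now turn the number $W$ into a privacy loss. Let $\varphi(p,q)$ be either $(p-q)_+$ or $p^\alpha q^{1-\alpha}$. Then $D_\varphi(P,Q)=\int\varphi(p,q)$ is $\mathrm{TV}$ or $I_\alpha$, respectively.

### 7.1 From quotients to divergences

A *kernel* on $[0,1]^d$ is a finite tuple of positive period functions with sum $1$. It is *polynomial* if its entries lie in $\mathbb Q[y]$.

**Lemma 10.** For each choice of $\varphi$ there is a positive rational $D_0$ with the following property. Given real $w,g\in\mathcal P_d$ with $w>0$ and $g\ge1$, one can compute $c_0>0$ and, for each rational $c\in(0,c_0]$, kernels $p,q$ on $[0,1]^{d+1}$ such that

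$$\int_0^1\sum_j\varphi\big(p_j(y,s),q_j(y,s)\big)\,ds=D_0+c\,\frac{w(y)}{g(y)}.$$

In the Rényi case, also $\sum_j\varphi(q_j,p_j)\le D_0$ everywhere. If $w,g\in\mathbb Q[y]$, the kernels are polynomial.

*Proof. Total variation.* Put $h(y,s)=18c\,w(y)(1-sg(y))$, and choose $c_0$ so that $|h|\le1$. Take

$$p=\Big(\frac{3+h}9,\ \frac49,\ \frac{2-h}9\Big),\qquad q=\Big(\frac13,\frac13,\frac13\Big).$$

Then $\sum_j(p_j-q_j)_+=(1+h_+)/9$. The claim follows, with $D_0=1/9$, from

$$\int_0^1(1-sg)_+\,ds=\frac1{2g}\qquad(g\ge1).\tag{6}$$

*Rényi divergence.* These kernels will not depend on $s$. Write $\alpha=1+n/k$ with positive integers $n,k$, and let $(\lambda_1,\lambda_2,\lambda_3)=(2^{-k},1,16^k)$. Define positive rationals $q_j^*$ by

$$q_2^*=q_1^*+q_3^*=\lambda_1q_1^*+\lambda_3q_3^*=\tfrac12.$$

The number $D_0=\sum_j\lambda_j^\alpha q_j^*$ is rational. Since $\lambda_3q_3^*\ge1/4$, we have $D_0\ge16^n/4\ge2^n+1$.

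Put $p_0=cwg^{n-1}$ and $q_0=p_0g^k$, so that $\varphi(p_0,q_0)=cw/g$. Let $q_1,q_2,q_3$ solve

$$\sum_{j=1}^3q_j=1-q_0,\qquad\sum_{j=1}^3\lambda_jq_j=1-p_0,\qquad\sum_{j=1}^3\lambda_j^\alpha q_j=D_0,$$

and put $p_j=\lambda_jq_j$ for $j=1,2,3$. The matrix of this system is rational. It is invertible because the points $(\lambda_j,\lambda_j^\alpha)$ lie on a strictly convex curve.

Each $q_j-q_j^*$ is thus a fixed rational linear combination of $p_0$ and $q_0$. Using upper bounds for $w$ and $g$, choose $c_0$ so that all $q_j$ are positive and $q_0g^n\le1$. Then $p$ and $q$ are kernels, and $\sum_j\varphi(p_j,q_j)=cw/g+D_0$. In the other direction,

$$\sum_j\varphi(q_j,p_j)=q_0g^n+\sum_{j=1}^3\lambda_j^{1-\alpha}q_j\le1+2^n\le D_0.\qquad∎$$

### 7.2 From kernels to programs

A program without input *realizes* a kernel $p$ on $[0,1]^d$ *at rate* $\kappa$ if, for every $\epsilon>0$, it outputs $\bot$ with probability $1-\kappa$ and otherwise outputs a real vector $V$ and an index $j$. Conditioned on the second case, we require a Borel function $y=y_\epsilon(V)$ that is uniform on $[0,1]^d$ and satisfies $\Pr(j\mid V)=p_j(y)$.

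Two realizations $P,Q$ of kernels $p,q$ *match* if they have the same rate, the same distribution of $V$, and the same function $y_\epsilon$. Since $\varphi$ is homogeneous of degree one, matching realizations satisfy

$$D_\varphi(P,Q)=(1-\kappa)\,\varphi(1,1)+\kappa\int\sum_j\varphi(p_j,q_j)\,dy.\tag{7}$$

**Lemma 11.**

(a) For polynomial kernels on $[0,1]^d$, one can compute matching realizations in $\mathsf{Cmp}$ at rate $1$. In them, $V$ consists of $d$ independent samples, and $y_\epsilon$ applies the Laplace distribution function to each coordinate.

(b) For any two kernels on $[0,1]^d$, one can compute matching realizations at a positive rational rate in each of $\mathsf{Exp}$, $\mathsf{Mul}$ and $\mathsf{Gauss}$.

*Proof.* (a) By Lemma 2(b), write $p_j=\sum_a\beta_{j,a}B_a$ with a common degree $L$ and positive coefficients. Linear independence gives $\sum_j\beta_{j,a}=1$.

Draw and output $V_1,\dots,V_d$. For each $i$, draw $L$ fresh samples, and let $a_i$ count those below $V_i$. Given $V$, the vector $a$ has probability $B_a(y)$. Choose and output $j$ with probability $\beta_{j,a}$.

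(b) We first represent the $p_j$ by positive rational functions $R_j(y,z)$ with sum $1$. To do so, apply Lemma 2(a) with a small $\eta$ to every entry but the last, and let the last $R_j$ be one minus the sum of the others. Do the same for $q$, with the same number $m$ of variables $z$. It now suffices to generate a uniform point $t=(y,z)\in[0,1]^{d+m}$, output the samples that determine $y$, and select $j$ with probability $R_j(t)$.

*The classes $\mathsf{Mul}$ and $\mathsf{Gauss}$.* For independent Laplace and Gaussian samples respectively, the ratios

$$\frac{|r_1|}{|r_1|+|r_2|}\qquad\text{and}\qquad\frac{r_1^2+r_2^2}{r_1^2+r_2^2+r_3^2+r_4^2}$$

are uniform on $[0,1]$. Use independent ratios for the coordinates of $t$ and for one more variable $t_0$. Select $j$ by comparing $t_0$ with the partial sums of the $R_j(t)$. After branching on the signs of the samples and clearing denominators, these comparisons are polynomial tests. The rate is $1$.

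*The class $\mathsf{Exp}$.* For a Laplace sample $r_i$, the variable $t_i=e^{\epsilon r_i}/(1+e^{\epsilon r_i})$ has density $\frac12\max(t_i,1-t_i)^{-2}$ on $(0,1)$. Branch on the sign of $r_i$ and call $\mathsf{Exp}(\epsilon;|r_i|,0)$ twice. Accept $r_i$ if both calls select the first score, which has probability $\max(t_i,1-t_i)^2$. Thus $r_i$ is accepted with probability $1/2$, and given acceptance $t_i$ is uniform.

Do this for $d+m$ samples, and output $\bot$ unless all are accepted. The rate is $2^{-d-m}$.

Write $R_j=N_j/\sum_lN_l$ with positive polynomials $N_j$. By Lemma 2(b), after a common rescaling there are positive integers $n_{j,a}$ such that

$$N_j(t)=\sum_an_{j,a}\prod_it_i^{a_i}(1-t_i)^{L-a_i}=\prod_i(1-t_i)^L\cdot\sum_an_{j,a}\,e^{\epsilon\sum_ia_ir_i}.$$

Call the exponential mechanism on a list that contains, for each $j$ and $a$, exactly $n_{j,a}$ items with label $j$ and score $\sum_ia_ir_i$. The selected item has label $j$ with probability $R_j(t)$. ∎

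Comparisons alone give us only polynomial kernels. In the class $\mathsf{Ask}$, the analyst's choice supplies the missing nonlinear step.

**Lemma 12.** Fix $\varphi$ and one of the four classes. From a Diophantine equation, with $W$ as in Theorem 9, one can compute programs $P,Q$ without input and positive rationals $\tau_0,\tau_1$ such that, for every $\epsilon>0$,

$$\sup_{\mathcal A}D_\varphi(P^{\mathcal A},Q^{\mathcal A})=\tau_0+\tau_1W.$$

In the Rényi case, $\tau_0>1$ and $D_\varphi(Q^{\mathcal A},P^{\mathcal A})\le\tau_0$ for every $\mathcal A$.

*Proof.* For $\mathsf{Exp}$, $\mathsf{Mul}$ and $\mathsf{Gauss}$, apply Lemma 10 to the functions $w,g$ of Theorem 9, and then apply Lemma 11(b). By (7), we can take

$$\tau_0=(1-\kappa)\varphi(1,1)+\kappa(D_0+cC),\qquad\tau_1=\kappa c.$$

For $\mathsf{Ask}$, write $v=(y,s)\in[0,1]^{d+1}$ and put $h(v)=2w(y)(1-sg(y))$. By (6), $\int h_+\,dv=C+W$. Let $R(v,z)$ represent $h$, with $z\in[0,1]^m$. Choose a positive integer $C'$ such that $R+C'>0$. Write $R+C'=N_1/N_2$ with polynomials $N_1>0$ and $N_2\ge1$ on the cube.

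Apply Lemma 10, with the same $c$, to the pairs $(C',1)$ and $(N_1,N_2)$, regarded as functions of $(v,z)$. This gives polynomial kernels $p^0,q^0$ and $p^1,q^1$ on $[0,1]^{d+m+2}$.

The program $P$ first draws and outputs the $d+1$ samples that determine $v$. It then executes $\mathsf b\leftarrow\mathsf{ask}$ and completes the realization of $p^{\mathsf b}$ from Lemma 11(a). The program $Q$ does the same with $q^{\mathsf b}$.

The Laplace distribution function is injective, so an analyst is a Borel function $\mathcal A(v)\in\{0,1\}$. Given $v$, the divergence between the remaining outputs is $D_0+cC'$ if the answer is $0$. If the answer is $1$, it is

$$D_0+c\int\frac{N_1}{N_2}\,dz=D_0+cC'+c\,h(v).$$

Hence

$$D_\varphi(P^{\mathcal A},Q^{\mathcal A})=D_0+cC'+c\int\mathcal A(v)h(v)\,dv.$$

The best analyst answers $1$ exactly when $h(v)>0$. So we can take $\tau_0=D_0+c(C'+C)$ and $\tau_1=c$.

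In all four classes, the last assertion follows from the reverse bound in Lemma 10 and from $D_0>1$. ∎

### 7.3 The reduction

*Proof of Theorem 4.* Take $P,Q,\tau_0$ from Lemma 12 in the Rényi case. Let $\mathcal M$ run $P$ on input $1$ and $Q$ on input $0$, and put $\Lambda=\tau_0$. The Rényi bound holds in both directions exactly when $W=0$. ∎

*Proof of hardness in Theorem 3.* Take $P,Q,\tau_0,\tau_1$ from Lemma 12 for total variation. Since $W\ge0$, we have $\tau_0\le1$. Put

$$\mu=\min(\delta,1-\delta),\qquad\beta=\delta-\mu\tau_0/2.$$

Then $\beta>0$ and $\beta+\mu\le1$. Let $\mathcal M$ be the following program.

```
Input: x ∈ {0,1}
j ← choose(β, μ, 1−β−μ);  output j
if j = 1 then output x
if j = 2 then
    r ← Lap(ε,0)
    if r < 1−x then output "closed"
    else
        output "open"
        if x = 1 then run P else run Q
```

Given $j=2$, the word "open" has probability $1/2$ on input $1$ and $e^{-\epsilon}/2$ on input $0$. In $\mathsf{Gauss}$ we use a different test with the same probabilities: output "open" if a fair coin shows heads and either $x=1$ or $r_1^2+r_2^2>2$. The last event has probability $e^{-\epsilon}$.

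Fix an analyst, and let $p,q$ be the densities of the resulting transcripts of $P,Q$. The quantity $H_\epsilon$ is additive over disjoint sets of transcripts. In either direction, the case $j=1$ contributes $\beta$ and the case $j=3$ contributes $0$. Therefore

$$H_\epsilon(\mathcal M_1,\mathcal M_0)=\beta+\mu(1-e^\epsilon)_++\frac\mu2\int(p-q)_+=\beta+\frac\mu2\mathrm{TV}(P,Q),$$

$$H_\epsilon(\mathcal M_0,\mathcal M_1)=\beta+\mu(1-\cosh\epsilon)_++\frac\mu2\int(e^{-\epsilon}q-e^\epsilon p)_+\le\beta+\frac\mu2\mathrm{TV}(P,Q).$$

Taking the supremum over analysts gives

$$\delta_{\mathcal M}(\epsilon)=\delta+\frac{\mu\tau_1}2\,W\qquad\text{for every }\epsilon>0.$$

If the equation has no solution, $\mathcal M$ is $(\epsilon,\delta)$-differentially private for every $\epsilon$. If it has a solution, privacy fails for every $\epsilon$. ∎

**Remark.** A procedure for $(\epsilon,\delta)$-privacy of the base language $\mathsf{Cmp}$ would decide whether $\int_{[0,1]^m}R\le0$ for any regular $R\in\mathbb Q(z)$. To see this, write $R+C'=N_1/N_2$ as above, and apply Lemmas 10 and 11(a) with $c$ so small that $\tau_0=D_0+cC'\le1$. Then use the same program $\mathcal M$. Such a procedure would decide equality of these integrals, a case of a problem of Kontsevich and Zagier [16, Problem 1] that to our knowledge is open.

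### 7.4 Proof systems and finite discretization

Barthe et al. [2, Section 7.1] treat real outputs by replacing each one with its cell in a finite rational grid. For an interactive program, we let the analyst see only these cells.

**Corollary 13.** Fix rationals $\delta\in(0,1)$ and $\epsilon_0>0$, and consider $(\epsilon_0,\delta)$-differential privacy.

(a) None of the four classes has a sound and complete proof system with recursively enumerable proofs.

(b) No algorithm computes, from an $\mathsf{Ask}$ program, a grid such that privacy of the discretized program implies privacy of the original.

*Proof.* (a) A $\Pi^0_1$-complete set is not recursively enumerable.

(b) Discretization preserves privacy, so on such a grid the two programs would be private together. A discretized program has finitely many analysts. Its composition with each of them is a DiPWhile program, whose privacy is decidable [2]. This would contradict Theorem 3. ∎

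## 8 Related work

The closest work is [2]. Its undecidability proof needs an unbounded loop, but applies to pure privacy and a single Boolean output. Barthe et al. [3] allow real inputs and outputs and decide accuracy, in part under Schanuel's conjecture. Chadha, Sistla and Viswanathan [6] and Chadha et al. [7] decide, for automata on streams of reals, whether pure $d\epsilon$-privacy holds for some constant $d$. Bhusal et al. [4] obtain their almost-decision procedure by numerical approximation. Chatterjee, Goharshady and Žikelić [8] refute pure privacy of polynomial programs with supermartingales.

For Boolean programs, privacy is decidable. Its complexity is studied by Gaboardi, Nissim and Purser [13] without loops, and by Bun, Gaboardi and Glinskih [5] with loops. Kiefer [15] proved that the threshold problem for the total variation distance of labelled Markov chains is undecidable, and Chistikov, Murawski and Purser [9] study approximate privacy in that model. The undecidability there relies on traces of unbounded length.

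Several of our tools are classical. Richardson [23] encoded Diophantine equations in real analysis using the sine function on an unbounded domain, which our programs lack. Encoding them in the coefficients of power series goes back to Adler [1] and to Denef and Lipshitz [11]. Lemma 8 combines the familiar definition of squaring through divisibility (see Robinson [24]) with the spacing of consecutive squares. Formula (5) is the integral form of Good's multivariate Lagrange inversion [14]. Mossel and Peres [21] used positive Bernstein expansions to simulate coins with rational bias functions, and Lemma 11 adapts their idea. The branch that reveals the input with probability $\beta$ is the usual device from approximate randomized response, used also in [13]. The notion of $(\epsilon,\delta)$-privacy is from [10].

Kontsevich and Zagier [16] asked for an algorithm that decides equality of periods. Sertöz, Ouaknine and Worrell [25] gave one for integrals in one variable. Theorem 9 does not settle that question, because its integrand is a quotient of period functions.

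## 9 Conclusions

For loop-free programs with one input bit and real outputs, we showed that each of three features makes approximate and Rényi differential privacy undecidable: the exponential mechanism on noisy scores, polynomial tests, and one adaptive bit. With the last feature, pure privacy remains decidable.

Two cases remain open. The first is $(\epsilon,\delta)$-privacy for non-interactive programs with real outputs and linear tests only. We showed that it is at least as hard as comparing integrals of regular rational functions over a cube. The second is pure privacy for $\mathsf{Exp}$, $\mathsf{Mul}$ and $\mathsf{Gauss}$. Pure privacy compares densities pointwise, so it lacks the second integration on which our reduction depends.

## Appendix A. Elliptic identities near the origin

*Proof of Lemma 6.* The binomial series gives $\gamma=\sum_n(-1)^n\binom{2n}n(u_1-u_2)^{2n}$. Hence $\gamma_{mn}=\gamma_{nm}$ and $\gamma_{nn}=\binom{2n}n^2$. Integrating term by term, we obtain

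$$\gamma(u_1,u_2)=\operatorname*{avg}_{|\zeta|=1}\frac1{1+(u_1-u_2)^2(\zeta+\zeta^{-1})^2},\qquad F(u_1u_2)=\operatorname*{avg}_{|\zeta|=1}\gamma(\zeta u_1,\zeta^{-1}u_2),$$

$$G(u_1u_2)=2\int_0^1\frac{F(u_1u_2)-F(su_1\cdot su_2)}{1+s}\,ds,$$

$$J=\frac1{2\pi}\int_0^{2\pi}i(\psi-\pi)\,\gamma(e^{i\psi}u_1,e^{-i\psi}u_2)\,d\psi.$$

The last identity holds because the average of $i(\psi-\pi)e^{il\psi}$ over $[0,2\pi]$ is $1/l$ for integers $l\ne0$, and $0$ for $l=0$.

Under the substitution (1), $\psi=\int_0^18t\,ds/(1+t^2s^2)$. Substituting the formulas into one another therefore expresses $F,G,J$ as integrals of rational functions over cubes, divided by powers of $\pi$. No denominator vanishes when $u_1=u_2=0$. So $F,G,J$ are period germs.

Both sides of the two claimed identities are holomorphic near $0$. A convergent power series in $u_1,\overline{u_1}$ that vanishes near $0$ has all coefficients zero. It therefore suffices to prove the identities for

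$$u_1=\frac k4e^{i\phi},\qquad u_2=\frac k4e^{-i\phi},$$

with $\phi$ real and $k>0$ small. Here $u_1u_2=k^2/16$ and $u_1-u_2=\frac{ik}2\sin\phi$. The definition of $\gamma$ gives

$$(1-k^2\sin^2\psi)^{-1/2}=\sum_{m,n}\gamma_{mn}(k/4)^{m+n}e^{i(m-n)\psi}.$$

Integrate this from $0$ to $\phi$. The contributions of the lower endpoint cancel because $\gamma_{mn}=\gamma_{nm}$, and we get $\xi(\phi)=F\phi-iJ$.

By (2), the real number $\chi=\pi\xi(\phi)/(2K)$ equals $\phi-iJ/F$, and

$$\mathfrak q^{1/2}=e^{-K'/F}=\frac k4e^{G/F}.$$

Thus the numbers $a,b$ of the lemma are $a=\mathfrak q^{1/2}e^{i\chi}$ and $b=\mathfrak q^{1/2}e^{-i\chi}$. In particular, $ab=\mathfrak q$ and $a^n-b^n=2i\,\mathfrak q^{n/2}\sin n\chi$. The identities (3) now give $T(a,b)^2=F$ and

$$S(a,b)=2i\,\frac{kK}{2\pi}\sin\phi=\frac{ik}2F\sin\phi=(u_1-u_2)F.\qquad∎$$

## Appendix B. Privacy violations are recursively enumerable

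*Proof of membership in Theorem 3.* Transcripts lie in a finite disjoint union of Euclidean spaces. Call a set *simple* if it is a finite union of boxes with rational or infinite endpoints. Call an analyst simple if it is the indicator of a simple set.

Suppose that an analyst and an event witness a violation, which is a strict inequality. Simple sets form an algebra that generates the Borel sets. So we can replace the analyst by a simple one that answers differently with arbitrarily small probability under both inputs. We can then replace the event by a simple one in the same way. The violation persists.

For a simple analyst and event, the probability of the event is a finite sum over control paths. Each term is an integral over a semialgebraic set. Its integrand is the noise density multiplied by the probabilities of the $\mathsf{choose}$ and $\mathsf{Exp}$ outcomes on the path. By dominated convergence, the probability is continuous in $\epsilon$. If a violation occurs at some $\epsilon$, it therefore occurs at a rational one.

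For rational $\epsilon$, each of these integrals can be computed to any precision. Indeed, Tarski's procedure decides whether a rational box lies inside or outside the semialgebraic set. Since the boundary has measure zero, finitely many such bounded boxes eventually cover all but an arbitrarily small, computable amount of the noise distribution.

We can thus enumerate all violations by running through the simple analysts, simple events, precisions and, for the second problem, rational values of $\epsilon$. ∎

## Appendix C. Deciding pure differential privacy for $\mathsf{Ask}$

We use the theorem of McCallum and Weispfenning [18], as in [2]. Truth over $\mathbb R$ is decidable for prenex sentences whose outermost quantifier binds $\epsilon$ and whose atoms are integer polynomial inequalities in $\epsilon$, $e^\epsilon$ and the other variables.

*Proof of Theorem 5.* It suffices to consider the two constant analysts. To see this, fix any analyst $\mathcal A$. On transcripts without a question, the distribution does not depend on $\mathcal A$. On transcripts where both the recorded answer and the answer of $\mathcal A$ equal $b$, it agrees with the distribution under the constant analyst $b$. All other transcripts have probability zero under both inputs. A multiplicative bound for the two constant analysts therefore holds for $\mathcal A$.

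Now fix an input and a constant analyst. Draw all samples in advance and apply the Laplace distribution function to them, so that they become independent and uniform on $(0,1)$. The finitely many integers used in comparisons become points $c_1<\dots<c_l$, each a Laurent polynomial in $e^\epsilon$ with rational coefficients. The control path is determined by the $\mathsf{choose}$ outcomes and by the order of the samples and the $c_i$.

The *shape* of a transcript consists of its finite entries, the positions of its real entries, and the equalities and order relations among the real entries and the $c_i$. There are finitely many shapes. For each shape of positive probability, the distinct real entries range over an open polytope.

Fix the $\mathsf{choose}$ outcomes and the order of all samples and the $c_i$. The released samples and the $c_i$ cut $[0,1]$ into gaps. A gap of length $\ell$ that contains $n$ hidden samples in a prescribed order contributes a factor $\ell^n/n!$ to the density. Summing over outcomes and orders, we find that the density on each polytope is a computable polynomial in its coordinates and the $c_i$.

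Pure privacy holds exactly when, on every such polytope, the density for each input is at most $e^{t\epsilon}$ times the density for the other. By continuity, this holds almost everywhere only if it holds everywhere. Write $t=t_1/t_2$ with positive integers $t_1,t_2$, and represent $e^{t\epsilon}$ by a variable $z>0$ with $z^{t_2}=(e^\epsilon)^{t_1}$. After negative powers of $e^\epsilon$ are cleared, the condition is a universal sentence of the form covered by [18]. For a fixed rational parameter, add the hypothesis $\epsilon=\epsilon_0$. ∎
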